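\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\HP}{\mathsf{HP}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\sM}{\mathsf M}
\newcommand{\one}{\mathbf 1}

\title[Locating the fusion point]{Locating the fusion point in a $\Sine_\beta$ environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

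\begin{document}
\begin{abstract}
When $m$ points of the $\Sine_\beta$ process merge, the other points form the Hua--Pickrell process $\HP_{\beta,\delta}$ with $\delta=m\beta/2$. We ask how well this environment, observed after an unknown translation, reveals where the fusion took place. Let $\beta,\delta>0$, put $g=2\delta/\sqrt\beta$, and let $\cR(T)$ be the minimax probability of an error larger than $T$. For $g>\sqrt2$ we prove that, as $T\to\infty$,
\[
\cR(T)=T^{-\kappa(g)+o(1)},\qquad
\kappa(g)=\begin{cases}(g-\sqrt2)^2/2,&\sqrt2<g\le2\sqrt2,\\ g^2/4-1,&g\ge2\sqrt2,\end{cases}
\]
and that the point where the stochastic zeta function has largest modulus attains this exponent. For $g\le\sqrt2$, including the critical value, $\cR(T)=1$ for every $T$, and translations act on the environment ergodically and with Krieger type $\mathrm{III}_1$. For a single point missing from $\Sine_\beta$, the two transitions occur at $\beta=2$ and $\beta=8$. The proofs use an integrated Ward identity, joint moment bounds for the diffusion that generates the stochastic zeta function, and a Hopf argument on Wiener space.
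\end{abstract}
\maketitle

\section{Introduction}
The $\Sine_\beta$ process \cite{VV2009} describes the bulk of a log-gas at inverse temperature $\beta$. We normalize it to have intensity $1/(2\pi)$. Assiotis and Najnudel \cite{AN} showed that its correlation functions are
\begin{equation}\label{eq:AN}
\rho^{(m)}_\beta(x_1,\ldots,x_m)=C^{(m)}_\beta\prod_{i<j}|x_i-x_j|^\beta\,
\E\prod_{j=2}^m\bigl|\xi^{\beta,m\beta/2}(x_j-x_1)\bigr|^\beta .
\end{equation}
Here $\xi=\xi^{\beta,\delta}$ is the stochastic zeta function of Li and Valk\'o \cite{LV}, whose zero set $X$ is the Hua--Pickrell process $\HP_{\beta,\delta}$. For $\delta=m\beta/2$, the set $X$ is the environment of $m$ particles fused at the origin. Fang \cite{Fang} obtained the second-order term of \eqref{eq:AN} at a collision from a rotational Ward identity, and found along the way that
\begin{equation}\label{eq:Fang}
\E\sum_{x\in X}x^{-2}=m\beta\,\E\,\xi'(0)^2=\frac{m\beta}{4(m\beta-1)(2m+1)},\qquad m\ge2,\quad m\beta>1.
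\end{equation}
The range $m\beta\le1$ and the fourth-order term are treated in \cite{Fang2,Fang4}.

These formulas have a statistical meaning. The density of $X+t$ with respect to $X$ is $|\xi(t)|^{2\delta}$ (Proposition~\ref{prop:ward}). After multiplication by $m\beta$, the first equality in \eqref{eq:Fang} therefore equates the two usual expressions for the Fisher information that the environment carries about the fusion point. Fisher information compares a location only with its immediate neighbors. This paper asks the global question: \emph{if the fused particles are erased and the origin is forgotten, how accurately can their position be recovered?}

An \emph{estimator} is a measurable real function $\tau$ of a point configuration on $\R$. The minimax risk at distance $T>0$ is
\[
\cR(T):=\inf_\tau\,\sup_{x\in\R}\,\PP\bigl(|\tau(X+x)-x|>T\bigr).
\]
The maximum likelihood estimator $\tau_*$ assigns to $X+x$ the leftmost maximizer of $t\mapsto|\xi(t-x)|$, when there is one. The observation determines this function up to a constant factor. All results depend on the parameter
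\[
g:=2\delta/\sqrt\beta,
\]
which equals $m\sqrt\beta$ for an $m$-fold fusion.

\begin{theorem}[Optimal error exponent]\label{thm:main}
Let $\beta,\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item If $g\le\sqrt2$, then $\cR(T)=1$ for every $T>0$.
\item If $g>\sqrt2$, then $\tau_*(X)$ exists almost surely, and there is $C=C(\beta,\delta)$ such that for $T\ge2$,
\begin{equation}\label{eq:main}
T^{-\kappa(g)}e^{-C\sqrt{\log T}}\le\cR(T)\le\PP\bigl(|\tau_*(X)|>T\bigr)\le CT^{-\kappa(g)},
\end{equation}
where
\[
\kappa(g):=\begin{cases}(g-\sqrt2)^2/2,&\sqrt2<g\le2\sqrt2,\\ g^2/4-1,&g\ge2\sqrt2.\end{cases}
\]
\end{enumerate}
\end{theorem}

The process $\HP_{\beta,\beta/2}$ is the reduced Palm version of $\Sine_\beta$ \cite[Proposition 9]{QV}. Thus $m=1$ is the problem of finding a missing eigenvalue.

\begin{corollary}[One missing point]\label{cor:one}
Let $\delta=\beta/2$. Then $\cR\equiv1$ for $\beta\le2$, while
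\[
\lim_{T\to\infty}\frac{-\log\cR(T)}{\log T}=
\begin{cases}(\sqrt{\beta/2}-1)^2,&2<\beta\le8,\\ \beta/4-1,&\beta\ge8.\end{cases}
\]
\end{corollary}

For $\beta=4$ the exponent is $3-2\sqrt2\approx0.17$, so the missing point can be located, but with a very heavy-tailed error. For general $m$ the transitions lie at $m^2\beta=2$ and $m^2\beta=8$. The first meets the pole of \eqref{eq:Fang} only when $m=2$.

Our second theorem describes the phase in which estimation fails. Translations preserve the null sets of $X$ but not its law. They lift to the \emph{Maharam flow}
\begin{equation}\label{eq:maharam}
(X,r)\longmapsto(X-t,\,r|\xi(t)|),\qquad r>0,\quad t\in\R,
\end{equation}
which preserves $\PP\otimes r^{-2\delta-1}dr$. The translation action is said to have Krieger type $\mathrm{III}_1$ if this flow is ergodic.

\begin{theorem}[Ergodicity and type]\label{thm:ergodic}
Let $\beta,\delta>0$. If $g\le\sqrt2$, the flow \eqref{eq:maharam} is ergodic. In particular, translation-invariant events of $\HP_{\beta,\delta}$ have probability $0$ or $1$, and no $\sigma$-finite translation-invariant measure is equivalent to its law. If $g>\sqrt2$, such a measure exists, with density
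\[
Z:=\int_\R|\xi(t)|^{2\delta}\,dt<\infty .
\]
\end{theorem}

The closest earlier work concerns completeness of random exponentials. Bufetov \cite{Bufetov} proved that $\Sine_2$ has Paley--Wiener excess one. He also recorded the translation density of its Palm measure and deduced that translations act conservatively on it \cite[Corollary 2.5]{Bufetov}. In our notation this says that $Z=\infty$ when $\beta=2$ and $\delta=1$. Bourgade, Sodin, and Zeitouni \cite{BSZ} proved that $\Sine_\beta$ has excess $\lfloor\sqrt{2/\beta}\rfloor$ for every $\beta>0$; see also \cite{Gorbunov}. The threshold $m^2\beta=2$ thus already appears in their work, as the threshold for square integrability, and we do not claim it as a new critical value. We derive it directly because we need $L^{2\delta}$ and all real $\delta>0$. The main contributions here are the exponent in \eqref{eq:main}, with its second transition and its optimality among all estimators, and the ergodicity and type. To our knowledge both are new even for $\beta=2$.

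Several ideas are borrowed. The function $\kappa$ coincides with the reliability function of the infinite-bandwidth Gaussian channel of capacity $g^2/2$ at rate one, and our upper bound follows Gallager's fractional moment method \cite[Chapters 5 and 8]{Gallager}. The oscillatory integral estimate and the second moment scheme are adapted from Holcomb and Paquette \cite{HolcombPaquette}. Hopf's argument has been used to find the type of nonsingular Bernoulli actions \cite{BKV}, and transitions from type $\mathrm{III}_1$ to dissipativity are known for Gaussian actions \cite{AIM} and Poisson suspensions \cite{DKR}. What makes that argument work here is that, after a change of normalization, a smooth perturbation of the driving Brownian motion is invisible far from the origin.

We have not determined the subpolynomial factor in \eqref{eq:main}. We expect the following.

\begin{conjecture}[Logarithmic corrections]\label{conj:log}
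As $T\to\infty$,
\[
T^{\kappa(g)}\cR(T)\asymp
\begin{cases}
(\log T)^{-3g/(2\sqrt2)},&\sqrt2<g<2\sqrt2,\\
(\log T)^{-3/2},&g=2\sqrt2,\\
(\log T)^{-1/2},&g>2\sqrt2.
\end{cases}
\]
\end{conjecture}

\paragraph{Organization.}
Section~\ref{sec:zeta} collects the known facts about $\xi$ that we use. Section~\ref{sec:ward} integrates the Ward identity and relates the risk to the likelihood. Section~\ref{sec:moments} proves a joint moment bound, and Section~\ref{sec:tails} estimates the likelihood at large distances. The theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:checks} compares them with classical formulas, and Sections~\ref{sec:threshold} and \ref{sec:further} discuss the conjecture and related problems. The appendix contains the oscillatory integral estimate.

\section{Stochastic zeta and its diffusion}\label{sec:zeta}
Fix $\beta,\delta>0$ and put $\alpha=2\delta$ and $\sigma=2/\sqrt\beta$, so that $g=\sigma\delta$ and $\alpha=g\sqrt\beta$. Unless stated otherwise, constants $C$ depend only on $\beta$ and $\delta$.

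Almost surely $\xi$ is a real entire function of Cartwright class with real zeros and $\xi(0)=1$. Such a function is the principal-value product over its zeros \cite[Propositions 2.8 and 2.10]{AN}. In particular, when $\xi(t)\ne0$, the function attached to the configuration $X-t$ is
\[
\xi_t(z):=\xi(t+z)/\xi(t).
\]
The proof of \cite[Proposition 2.10]{AN} also gives $\E|\xi(z)|^\alpha\le Ce^{\alpha|z|/2}$; see \cite[Lemma 4.2]{Fang}. Hence $|\xi(z)|^\alpha e^{-\alpha(1/2+\varepsilon)|z|}$ is almost surely integrable over $\C$ for each $\varepsilon>0$. By subharmonicity, $\xi$ has exponential type at most $1/2$.

\begin{lemma}[Width of the highest peak]\label{lem:peak}
Let $0<p\le\alpha$ and suppose $\xi\in L^p(\R)$. Then $\xi(t)\to0$ as $t\to\pm\infty$, one has $|\xi|\ge1/2$ within distance one of every maximizer of $|\xi|$ on $\R$, and
\[
Z\le C_p\Bigl(\int_\R|\xi(t)|^p\,dt\Bigr)^{\alpha/p}.
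\]
\end{lemma}
\begin{proof}
The decay holds for all $L^p$ functions of exponential type, by the Plancherel--P\'olya theorem \cite[Section 6.7]{Boas}. Put $M=\max_\R|\xi|\ge1$. Bernstein's inequality \cite[Section 11.1]{Boas} gives $|\xi'|\le M/2$ on $\R$, so $|\xi|\ge M/2$ within distance one of a maximizer. It follows that $M^p\le2^{p-1}\int|\xi|^p$. Finally, $Z\le M^{\alpha-p}\int|\xi|^p$.
\end{proof}

Let $W$ be a two-sided complex Brownian motion with independent standard real and imaginary parts, and let $V_s=W_s+gs$. The following is \cite[Theorem 22]{LV}, which extends \cite{VV2022}. We have changed time to $s=\beta u/4$ and combined the two coordinates $H_1,H_2$ used there into $\cE=H_1-iH_2$.

\begin{theorem}[Li--Valk\'o]\label{thm:LV}
The equation
\begin{equation}\label{eq:SDE}
d\cE_s(z)=\frac\sigma2\Bigl(\overline{\cE_s(\bar z)}-\cE_s(z)\Bigr)dV_s+\frac{iz}2e^s\cE_s(z)\,ds
\end{equation}
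has a unique solution that is entire in $z$ and tends to $1$ locally uniformly as $s\to-\infty$. The function $\cE_s$ is determined by the increments of $W$ before time $s$. If $q$ is independent of $W$ with density proportional to $(1+q^2)^{-\delta-1}$, then $\xi$ can be realized as
\begin{equation}\label{eq:xi}
\xi(t)=\Re\bigl[(1-iq)\cE_0(t)\bigr],\qquad t\in\R.
\end{equation}
\end{theorem}

For real $t$, equation \eqref{eq:SDE} is real-linear, so $\cE_s(t)$ never vanishes. Write
\[
\log\cE_s(t)=\beta^{-1/2}\Lambda_t(s)+\tfrac i2\psi_t(s),\qquad \Lambda_t:=\Lambda_t(0),
\]
with the branch that vanishes at $s=-\infty$. Then $\psi_0\equiv0$. Since $(dV)^2=0$, It\^o's formula gives
\begin{equation}\label{eq:phase}
d\psi_t=te^s\,ds+\sigma\Im\bigl[(e^{-i\psi_t}-1)\,dV\bigr],\qquad
d\Lambda_t=dG_t-dG_0,
\end{equation}
where $dG_t:=\Re(e^{-i\psi_t}dV)$. We abbreviate $G_t[k]:=\int_{-k}^0dG_t$. By uniqueness, $z\mapsto\cE_{-n}(e^nz)$ has the law of $\cE_0$. Consequently,
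\begin{equation}\label{eq:tight}
\{\Lambda_t(-n):n\ge0,\ e^n\le t\le2e^n\}\quad\text{is tight}.
\end{equation}

We shall change the drift of $V$ on bounded time intervals by Girsanov's theorem, always leaving $q$ independent and with its original law. Put $q=\tan\vartheta$. Then $\vartheta$ has a bounded density, and \eqref{eq:xi} reads $\xi(t)=|\cE_0(t)|\cos(\psi_t(0)/2-\vartheta)/\cos\vartheta$. Under any measure $\Q$ obtained in this way,
\begin{equation}\label{eq:boundary}
|\xi(t)|\le|1-iq|\,e^{\Lambda_t/\sqrt\beta},\qquad
\Q\bigl(|\xi(t)|\le\varepsilon e^{\Lambda_t/\sqrt\beta}\bigr)\le C\varepsilon .
\end{equation}

\section{An integrated Ward identity}\label{sec:ward}
The Ward identity of \cite{Fang} is the second derivative at $t=0$ of the finite-$N$ form of $\E|\xi(t)|^\alpha=1$. We need the underlying symmetry, and we need it for $\cE_0$ as well as for $\xi$. Let $\sM$ be the $\sigma$-finite measure on continuous functions $f:\R\to\C\setminus\{0\}$ defined by
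\[
\int F\,d\sM:=\int_\C\E F(w\cE_0)\,|w|^{-\alpha-2}\,d^2w,
\]
and let $S_tf=f(t+\cdot)$. The substitution $w=r(1-iq)$ turns $|w|^{-\alpha-2}d^2w$ into $|r|^{-\alpha-1}(1+q^2)^{-\delta-1}dr\,dq$. Thus, up to a constant factor in the measure,
\begin{equation}\label{eq:factor}
\Re f=r\xi,\qquad (\xi,r)\sim\PP\otimes|r|^{-\alpha-1}dr,\quad r\in\R\setminus\{0\}.
\end{equation}

\begin{proposition}[Integrated Ward identity]\label{prop:ward}
The shifts $S_t$ preserve $\sM$. For $t\in\R$ and measurable $F\ge0$,
\begin{equation}\label{eq:ward}
\E\bigl[|\xi(t)|^\alpha F(\xi_t)\bigr]=\E F(\xi).
\end{equation}
Equivalently, the law of $X+t$ has the almost surely positive density $|\xi(t)|^\alpha$ with respect to that of $X$.
\end{proposition}
\begin{proof}
Let $L_s=|\cE_s(t)|^\alpha=e^{g\Lambda_t(s)}$. By \eqref{eq:phase}, $dL=gL\,\Re[(e^{-i\psi_t}-1)\,dW]$. On each interval $[\nu,0]$, the process $L_s/L_\nu$ is a stochastic exponential with bounded integrand, so $\E L_s$ does not depend on $s$. Also $L_s\to1$ as $s\to-\infty$. Stopping when $L$ reaches a large level gives $\E L_0\le1$, and Fatou's lemma at $-\infty$ gives $\E L_0\ge1$. Hence $L$ is a martingale of mean one.

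Under $L_0\cdot\PP$ the drift of $V$ is $ge^{i\psi_t}$. So $d\tilde V=e^{-i\psi_t}dV$ defines a complex Brownian motion with drift $g$ on $(-\infty,0]$. By It\^o's formula, $\cE_s(t+z)/\cE_s(t)$ solves \eqref{eq:SDE} driven by $\tilde V$, with the same condition at $-\infty$. Uniqueness yields
\[
\E\Bigl[|\cE_0(t)|^\alpha F\bigl(S_t\cE_0/\cE_0(t)\bigr)\Bigr]=\E F(\cE_0).
\]
The substitution $w'=w\cE_0(t)$ now shows that $S_t$ preserves $\sM$. Apply this invariance to the function $F(\Re f/\Re f(0))\one\{|\Re f(0)|>1\}$ and integrate out $r$ in \eqref{eq:factor}. The result is \eqref{eq:ward}. Positivity follows from \eqref{eq:boundary}.
\end{proof}

When $Z<\infty$, the ratio $|\xi|^\alpha/Z$ is the posterior density of the fusion point for a flat prior. It controls all estimators, by an averaging argument of Hunt--Stein type.

\begin{lemma}[Risk and likelihood]\label{lem:risk}
If $Z=\infty$ almost surely, then $\cR(T)=1$ for all $T>0$. If $Z<\infty$ almost surely, then
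\begin{equation}\label{eq:risk}
\cR(T)\ge\frac12\int_{|t|>2T}\E\frac{|\xi(t)|^\alpha}{Z}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $Z=\infty$ almost surely and that $\PP(|\tau(X+x)-x|\le T)\ge c>0$ for all $x$. Given $M$, choose $A$ with $\PP(\int_{-A}^A|\xi|^\alpha<M)\le c/2$. For $L>0$, Proposition~\ref{prop:ward} gives
\begin{align*}
cML&\le\int_{-L}^L\int_{-A}^A\E\bigl[|\xi(t)|^\alpha;\,|\tau(X+x)-x|\le T\bigr]\,dt\,dx\\
&=\int_{-L}^L\int_{-A}^A\PP\bigl(|\tau(X+x+t)-x|\le T\bigr)\,dt\,dx\le4(L+A)T.
\end{align*}
For the last step, fix $y=x+t$ and integrate over $x$ first. Letting $L\to\infty$ gives $cM\le4T$, which fails for large $M$.

Now suppose that $Z<\infty$, and let $Y$ have conditional density $|\xi|^\alpha/Z$ given $X$. Since $1/Z(\xi)=|\xi_y(-y)|^\alpha/Z(\xi_y)$, identity \eqref{eq:ward} gives
\[
\E F(\xi_Y)=\int_\R\E\Bigl[F(\xi)\frac{|\xi(-y)|^\alpha}{Z}\Bigr]dy=\E F(\xi).
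\]
Thus $X'=X-Y$ has the law of $X$. With $x'=x+Y$ we have $X+x=X'+x'$, and so
\[
\one\{|Y|>2T\}\le\one\{|\tau(X+x)-x|>T\}+\one\{|\tau(X'+x')-x'|>T\}.
\]
Average over $x\in[-L,L]$. In the last term this differs from an average over $x'\in[-L,L]$ by at most $\min\{1,|Y|/L\}$. Taking expectations and letting $L\to\infty$ bounds $\PP(|Y|>2T)$ by twice the maximal risk of $\tau$. This is \eqref{eq:risk}.
\end{proof}

\section{Joint moments with scale-dependent charges}\label{sec:moments}
Fix real sites $t_0=0,t_1,t_2$. A \emph{charge profile} is a triple $a=(a_0,a_1,a_2)$ of deterministic real step functions on $(-\infty,0]$, each with at most two jumps and bounded by $2g+2$, such that $a_0+a_1+a_2=g$ near $-\infty$. If a profile $c$ equals $(g,0,0)$ near $-\infty$, let $\PP_c$ be the measure under which $V$ has drift $\sum_jc_j(s)e^{i\psi_{t_j}(s)}$.

A \emph{separation time} for the pair $i<j$ is a number $s_{ij}\le0$ such that $s_{ij}=0$ or $|t_i-t_j|e^{s_{ij}}\ge1/2$. Given separation times, put
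\[
\cH_s(a):=\frac12\sum_ja_j(s)^2+\sum_{i<j}a_i(s)a_j(s)\one\{s<s_{ij}\}.
\]
The next lemma is a continuum relative of the joint moment bound \cite[Theorem 2.11]{AN}. The difference that matters here is that the charges may vary with the scale.

\begin{lemma}[Joint moment bound]\label{lem:moments}
Let $a,c$ be charge profiles with $c=(g,0,0)$ near $-\infty$. Suppose that $a_ia_j\ge c_ic_j$ on $(-\infty,s_{ij})$ for all $i<j$. Then
\[
\E_c\exp\Bigl(\int_{-\infty}^0\sum_j(a_j-c_j)\,dG_{t_j}\Bigr)
\le C\exp\Bigl(\int_{-\infty}^0\bigl(\cH_s(a)-\cH_s(c)\bigr)ds\Bigr).
\]
\end{lemma}
\begin{proof}
Near $-\infty$ the integrand on the right vanishes, and the one on the left is $a_1d\Lambda_{t_1}+a_2d\Lambda_{t_2}$. Both integrals therefore converge. By Fatou's lemma it suffices to prove the bound with the lower limit replaced by a large negative $\nu$.

Put $u_a=\sum_ja_je^{-i\psi_{t_j}}$ and define $u_c$ likewise. Under $\PP_c$ we have $dV=dW^c+\overline{u_c}\,ds$ for a complex Brownian motion $W^c$. The exponential on the left is then the stochastic exponential of $\Re\int_\nu^0(u_a-u_c)\,dW^c$, multiplied by the exponential of
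\[
\frac12\int_\nu^0\bigl(|u_a|^2-|u_c|^2\bigr)ds
=\int_\nu^0\Bigl[\frac12\sum_j(a_j^2-c_j^2)+\sum_{i<j}(a_ia_j-c_ic_j)\cos(\psi_{t_i}-\psi_{t_j})\Bigr]ds .
\]
Absorb the stochastic exponential into the measure. The drift of $V$ stays bounded. Before $s_{ij}$, bound the cosine by one; this produces $\cH_s(a)-\cH_s(c)$. What remains is a bounded number of integrals of $\cos(\psi_{t_i}-\psi_{t_j})$ over subintervals of $[s_{ij},0]$, with bounded constant coefficients. By \eqref{eq:phase}, Lemma~\ref{lem:osc}, and H\"older's inequality, the exponential of their sum has expectation at most $C$.
\end{proof}

\section{The likelihood at large distances}\label{sec:tails}
For $g>\sqrt2$, set
\[
b:=\max\{\sqrt2,g/2\},\qquad \theta:=\frac{g-b}b\in(0,1].
\]
Checking the two cases separately gives
\begin{equation}\label{eq:kappa}
\kappa:=\kappa(g)=\frac{b^2+(g-b)^2}2-1=\frac{g^2-b^2}2-\theta\Bigl(1+\frac{b^2}2\Bigr).
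\end{equation}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $g>\sqrt2$ and $p=b\sqrt\beta$. For $T\ge1$,
\[
\E\Bigl(\int_{|t|\ge T}|\xi(t)|^p\,dt\Bigr)^\theta\le CT^{-\kappa}.
\]
\end{proposition}
\begin{proof}
For an integer $k\ge0$, let $I_k=\{t:e^k\le|t|\le e^{k+1}\}$. For $t\in I_k$, apply Lemma~\ref{lem:moments} with $c=(g,0,0)$, $t_1=t$, and $s_{01}=-k$. Take $a_1=b$ and $a_2=0$, and let $a_0$ equal $g-b$ before $-k$ and $b$ afterwards. Since $2b-g=(1-\theta)b$, we obtain
\[
\E\exp\bigl(b\Lambda_t+(1-\theta)bG_0[k]\bigr)\le Ce^{k(b^2-g^2/2)}.
\]
The variable $G_0[k]$ is Gaussian with mean $gk$ and variance $k$, so $\E e^{-\theta bG_0[k]}=e^{k(b^2-g^2)/2}$. H\"older's inequality and \eqref{eq:kappa} give
\[
\E\Bigl(\int_{I_k}e^{b\Lambda_t}dt\Bigr)^\theta
\le\Bigl(\int_{I_k}\E e^{b\Lambda_t+(1-\theta)bG_0[k]}dt\Bigr)^\theta
\bigl(\E e^{-\theta bG_0[k]}\bigr)^{1-\theta}\le Ce^{-\kappa k}.
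\]
Sum over $k\ge\lfloor\log T\rfloor$, using the subadditivity of $x\mapsto x^\theta$. Then apply \eqref{eq:boundary}. The independent factor $|1-iq|^{p\theta}$ is integrable because $p\theta<\alpha$.
\end{proof}

For the lower bound we make a distant point $t$ look exactly as plausible as the origin, by giving each of them the charge $b$. We write $O_\Q(\sqrt n)$ for random variables that are tight under $\Q$ after division by $\sqrt n$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $g>\sqrt2$. For $t\ge3$,
\[
\E\frac{|\xi(t)|^\alpha}Z\ge t^{-1-\kappa}e^{-C\sqrt{\log t}}.
\]
\end{proposition}
\begin{proof}
Put $n=\log t$ and $t_1=t$. Let $c=(g,0,0)$ before $-n$ and $c=(b,b,0)$ on $[-n,0]$, and let $\Q=\PP_c$. We show that the three logarithms
\begin{equation}\label{eq:three}
\log\frac{d\Q}{d\PP}-(1+\kappa)n,\qquad \log|\xi(t)|,\qquad \log^+Z
\end{equation}
are $O_\Q(\sqrt n)$. The proposition follows by restricting $\E_\Q[(d\PP/d\Q)|\xi(t)|^\alpha/Z]$ to an event of $\Q$-probability at least $1/2$ on which all three are bounded in modulus by $C\sqrt n$.

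\emph{The density and the value at $t$.}
On $[-n,0]$ the drift of $V$ has changed by $b-g+be^{i\psi_t}$. By \eqref{eq:kappa}, half the squared modulus of this change is $1+\kappa-b(g-b)\cos\psi_t$. Under $\Q$, the log density is the integral of this quantity plus a martingale of variance $O(n)$. Lemma~\ref{lem:osc} controls the cosine term, which settles the first item of \eqref{eq:three}.

The $\Q$-drift of $\Lambda_t(s)$ on $[-n,0]$ is $b\,\Re[(e^{-i\psi_t}-1)(1+e^{i\psi_t})]=0$. Hence
\[
\Gamma:=\Lambda_t-\Lambda_t(-n)=O_\Q(\sqrt n).
\]
Together with \eqref{eq:tight} and \eqref{eq:boundary}, this settles the second item.

\emph{Moments at a third point.}
Partition $\R$ into the following sets, indexed by integers $k\ge0$:
\begin{align*}
J_k&=\{v:|v-t|>t/2,\ e^k\le1+|v|<e^{k+1}\},\\
J_k'&=\{v:|v-t|\le t/2,\ e^k\le1+|v-t|<e^{k+1}\}.
\end{align*}
The set $J_k'$ is empty unless $k\le n$. We claim that
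\begin{equation}\label{eq:third}
\E_\Q e^{\sqrt2(\Lambda_v+G_0[k])}\le Ce^k\quad(v\in J_k),\qquad
\E_\Q e^{\sqrt2(\Lambda_v-\Gamma+G_t[k])}\le Ce^k\quad(v\in J_k').
\end{equation}
Both bounds come from Lemma~\ref{lem:moments} with $t_2=v$ and $a_2=\sqrt2$. For $v\in J_k$ take
\[
a_0=c_0-\sqrt2\,\one_{s<-k},\qquad a_1=c_1,\qquad s_{02}=-k,\quad s_{01}=s_{12}=-n.
\]
For $v\in J_k'$ take
\[
a_0=c_0-\sqrt2\,\one_{s<-n},\qquad a_1=c_1-\sqrt2\,\one_{-n\le s<-k},\qquad s_{12}=-k,\quad s_{01}=s_{02}=-n.
\]
All charges are nonnegative because $g,b\ge\sqrt2$. Moreover $c_2=0$, and $a_1=c_1=0$ before $-n$. So the hypothesis of the lemma holds. In both cases $\cH_s(a)-\cH_s(c)$ equals $0$ before $-k$ and $1$ afterwards, which proves \eqref{eq:third}.

\emph{The normalizing constant.}
By \eqref{eq:third}, the sum
\[
\Sigma:=\sum_{k\ge0}\frac{e^{-2k}}{(k+1)^2}\Bigl(\int_{J_k}e^{\sqrt2(\Lambda_v+G_0[k])}dv+\int_{J_k'}e^{\sqrt2(\Lambda_v-\Gamma+G_t[k])}dv\Bigr)
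\]
satisfies $\E_\Q\Sigma\le C$. By its definition,
\begin{equation}\label{eq:Sigma}
\int_\R e^{\sqrt2\Lambda_v}dv\le\Sigma\max\Bigl\{\sup_{k\ge0}(k+1)^2e^{2k-\sqrt2G_0[k]},\ 
e^{\sqrt2\Gamma}\max_{k\le n}(k+1)^2e^{2k-\sqrt2G_t[k]}\Bigr\}.
\end{equation}
On $[-n,0]$, each of $G_0$ and $G_t$ is a $\Q$-Brownian motion with drift $b+b\cos\psi_t$. By Lemma~\ref{lem:osc}, the integrals $\int_{-k}^0\cos\psi_t\,ds$ with $k\le n$ have bounded second moments, so the largest of their moduli is $O_\Q(\sqrt n)$. Therefore
\[
\max_{k\le n}\bigl(|G_0[k]-bk|+|G_t[k]-bk|\bigr)=O_\Q(\sqrt n).
\]
As $\sqrt2b\ge2$, the terms with $k\le n$ in \eqref{eq:Sigma} are at most $\exp O_\Q(\sqrt n)$. The process $y\mapsto G_0[n+y]-G_0[n]$ is a Brownian motion with drift $g>\sqrt2$. Hence
\[
\sup_{y\ge0}\,(1+y)^2\exp\bigl(2y-\sqrt2(G_0[n+y]-G_0[n])\bigr)
\]
is finite, and its law does not depend on $n$. This gives the same bound for $k>n$. Now \eqref{eq:boundary} and Lemma~\ref{lem:peak} with $p=\sqrt{2\beta}$ settle the third item of \eqref{eq:three}.
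\end{proof}

In the remaining range the likelihood is large on a set of infinite measure. At $g=\sqrt2$ this is caused by fluctuations of order $\sqrt n$ in $G_0[n]$, and we capture them by slightly lowering the drift.

\begin{proposition}[Recurrence of high values]\label{prop:recurrent}
Let $g\le\sqrt2$. Almost surely, for every $M$, the set $\{t>0:|\xi(t)|\ge M\}$ has infinite Lebesgue measure.
\end{proposition}
\begin{proof}
For an integer $n$, put $T=e^n$. Let $\Omega_n$ be the event that $\sqrt\beta\log|\xi(t)|\ge\sqrt n$ on a subset of $[T,2T]$ of measure at least one. It suffices to show that $\Omega_n$ occurs infinitely often almost surely.

Fix $\eta\in(0,1/5)$. For constants $K,K'>0$ to be chosen, put
\[
k=n-2K\sqrt n,\qquad h=g-K'/\sqrt n,
\]
and take $n$ so large that both are positive. Let $\PP'$ be the measure under which $V$ has drift $g$ before $-n$ and $h$ on $[-n,0]$, and let $W'$ be the Brownian part of $V$ under $\PP'$. For $t\in[T,2T]$ and $-k\le s\le0$, define the $\PP'$-martingale
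\[
N_t(s)=\exp\Bigl(\sqrt2\,\Re\int_{-k}^se^{-i\psi_t}dW'-(s+k)\Bigr).
\]
Write $N_t=N_t(0)$ and $\PP'_t=N_t\cdot\PP'$, and consider the events
\[
B_t=\{\log N_t(s)\le s+k+K\sqrt n\ \text{ for all }s\in[-k,0]\},\qquad
A_t=B_t\cap\{\sqrt\beta\log|\xi(t)|\ge\sqrt n\}.
\]

\emph{First moment.}
Under $\PP'_t$, the process $\log N_t(s)-(s+k)$ is $\sqrt2$ times a Brownian motion. So $\PP'_t(B_t^c)\le e^{-K^2/4}$, and we choose $K$ to make this at most $\eta/2$. On $[-n,0]$ the drift of $\Lambda_t(s)$ is $(\sqrt2\,\one_{s\ge-k}-h)(1-\cos\psi_t)$, and its martingale part has variance at most $4n$. By Lemma~\ref{lem:osc}, \eqref{eq:tight}, and \eqref{eq:boundary},
\[
\sqrt\beta\log|\xi(t)|=\sqrt2k-hn+O_{\PP'_t}(\sqrt n),
\]
uniformly in $t$, $K$, and $K'$. Since $g\le\sqrt2$, we have $\sqrt2k-hn\ge(K'-2\sqrt2K)\sqrt n$. We can therefore choose $K'$ so that $\PP'_t(A_t)\ge1-\eta$ for all large $n$ and all $t\in[T,2T]$. Then
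\[
\Xi:=\frac1T\int_T^{2T}N_t\one_{A_t}\,dt
\]
satisfies $\E'\Xi\ge1-\eta$.

\emph{Second moment.}
Let $t,t'\in[T,2T]$ and $d=\max\{|t-t'|,1\}$, and put $s_0=\max\{-k,-\log d\}$. The product $N_{t'}N_t/N_t(s_0)$ is a stochastic exponential with bounded integrand, multiplied by $\exp(2\int_{s_0}^0\cos(\psi_t-\psi_{t'})\,ds)$. We change measure and apply Lemma~\ref{lem:osc}. If $d\ge e^k$, then $N_t(s_0)=1$ and the expectation of the product is at most $1+Ce^k/d$. If $d<e^k$, the expectation is at most $C$, and $N_t(s_0)\le e^{k+K\sqrt n}/d$ on $B_t$. In both cases,
\[
\E'[N_t\one_{B_t}N_{t'}]\le1+Ce^{k+K\sqrt n}/d .
\]
Integration gives $\E'\Xi^2\le1+Cne^{-K\sqrt n}=1+o(1)$. By the Cauchy--Schwarz inequality, for large $n$,
\[
\PP'(\Xi\ge\eta)\ge\frac{(1-2\eta)^2}{1+o(1)}\ge1-5\eta.
\]
On $A_t$ we have $N_t\le Te^{-K\sqrt n}$. So $\Xi\ge\eta$ forces $A_t$ to hold on a set of $t$ of measure at least $\eta e^{K\sqrt n}$. Thus $\PP'(\Omega_n)\ge1-5\eta$ for large $n$.

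\emph{Return to $\PP$.}
The density
\[
\frac{d\PP'}{d\PP}=\exp\Bigl(-\frac{K'}{\sqrt n}\Re(W_0-W_{-n})-\frac{K'^2}2\Bigr)
\]
is bounded in $L^2(\PP)$ uniformly in $n$. Its conditional expectation given $q$ and the increments of $W$ on a fixed interval $[-\ell,0]$ tends to $1$ in $L^2$. Hence the density tends to $1$ weakly in $L^2$, and $\PP'(\Omega)\to\PP(\Omega)$ for each fixed event $\Omega$ determined by $\xi$. For $\Omega=\bigcap_{n\ge n_0}\Omega_n^c$ we obtain $\PP(\Omega)\le5\eta$. Since $\eta$ and $n_0$ are arbitrary, the proof is complete.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g\le\sqrt2$, then $Z=\infty$ almost surely by Proposition~\ref{prop:recurrent}, and Lemma~\ref{lem:risk} gives (i).

Let $g>\sqrt2$ and $p=b\sqrt\beta<\alpha$. By Proposition~\ref{prop:upper}, $\xi\in L^p$ almost surely. Lemma~\ref{lem:peak} shows that $\tau_*(X)$ exists, that $Z<\infty$, and that $|\tau_*(X)|>T$ implies $\int_{|t|\ge T-1}|\xi|^p\ge2^{1-p}$. Markov's inequality gives the last bound in \eqref{eq:main}. The middle bound holds because $\tau_*(X+x)=\tau_*(X)+x$. For the first bound, insert Proposition~\ref{prop:lower} into \eqref{eq:risk} and integrate over $[2T,4T]$.
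\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Apply Theorem~\ref{thm:main} with $g=\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
By Proposition~\ref{prop:ward}, a measure with finite positive density $\varphi(X)$ is translation invariant exactly when, for each $t$,
\begin{equation}\label{eq:coboundary}
\varphi(X-t)\,|\xi(t)|^\alpha=\varphi(X)\qquad\text{almost surely}.
\end{equation}
If $g>\sqrt2$, this holds for $\varphi=Z$. In general, \eqref{eq:coboundary} makes $r^\alpha\varphi(X)$ a nonconstant invariant function of \eqref{eq:maharam}, and every invariant event of $X$ is also invariant for \eqref{eq:maharam}. So it remains to prove that \eqref{eq:maharam} is ergodic when $g\le\sqrt2$. By \eqref{eq:factor}, this flow is the image of $(S_t,\sM)$ under the map that sends $f$ to the zero set of $\Re f$ and the number $|\Re f(0)|$. We prove that $(S_t,\sM)$ is ergodic.

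\emph{Step 1: ratio averages.}
The function $F_0(f)=\min\{1,|f(0)|^{\alpha+1}\}$ is positive and $\sM$-integrable. Since $|f|\ge|r\xi|$, Proposition~\ref{prop:recurrent} gives
\begin{equation}\label{eq:diverge}
\int_0^\infty F_0(S_tf)\,dt=\infty\qquad\text{for $\sM$-almost every }f.
\end{equation}
Under this condition, Hopf's ratio ergodic theorem \cite{Hopf} states that for $F\in L^1(\sM)$ the limit
\[
\Phi(f):=\lim_{T\to\infty}\frac{\int_0^TF(S_tf)\,dt}{\int_0^TF_0(S_tf)\,dt}
\]
exists almost everywhere, and that $\int_AF\,d\sM=\int_A\Phi F_0\,d\sM$ for every invariant set $A$. We take $F$ to be a compactly supported Lipschitz function of $(f(0),f(z_1),\ldots,f(z_j))\in(\C\setminus\{0\})^{j+1}$, for real $z_1,\ldots,z_j$. Such functions are dense in $L^1(\sM)$. If $\Phi$ is constant for each of them, then
\[
\int_AF\,d\sM=\frac{\int_AF_0\,d\sM}{\int F_0\,d\sM}\int F\,d\sM\qquad\text{for all }F\in L^1(\sM),
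\]
so $\one_A$ is almost everywhere constant. It therefore suffices to show that $\Phi$ is constant.

\emph{Step 2: perturbations that do not change $\Phi$.}
Suppose that $f$ satisfies \eqref{eq:diverge} and that $\tilde f=fe^D$ with $\int_1^\infty|D(t)|^2dt<\infty$. Let $0<\varepsilon<1$. Outside a set of $t>0$ of finite measure, $|D|\le\varepsilon$ at all the points $t,t+z_1,\ldots,t+z_j$. For such $t$,
\[
|F(S_t\tilde f)-F(S_tf)|+|F_0(S_t\tilde f)-F_0(S_tf)|\le C_F\,\varepsilon\,F_0(S_tf).
\]
The exceptional set contributes a bounded amount to the integrals, because $F$ and $F_0$ are bounded. By \eqref{eq:diverge}, $\Phi(\tilde f)=\Phi(f)$ whenever both limits exist.

\emph{Step 3: erasing a bounded time interval.}
Fix $\ell>0$. For $-\ell\le s\le0$ put
\[
\lambda_s=e^{\sigma(V_s-V_{-\ell})/2},\qquad
f_s=\lambda_s\cE_s,\qquad
U_s=\int_{-\ell}^s(\lambda/\bar\lambda)\,dV .
\]
For real $t$, equation \eqref{eq:SDE} becomes
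\begin{equation}\label{eq:gauge}
df_s(t)=\frac\sigma2\overline{f_s(t)}\,dU_s+\frac{it}2e^sf_s(t)\,ds,\qquad f_{-\ell}=\cE_{-\ell}.
\end{equation}
With $w'=w/\lambda_0$, the function $w\cE_0=w'f_0$ is thus a measurable function of $(\cE_{-\ell},U,w')$. The process $U$ is a complex Brownian motion with bounded drift and is independent of $\cE_{-\ell}$. So the distribution of this triple is equivalent to the product of the law of $\cE_{-\ell}$, Wiener measure, and Lebesgue measure on $\C$. We work under this product measure.

Let $h:[-\ell,0]\to\C$ be smooth with $h(-\ell)=0$, and let $\tilde f_s$ solve \eqref{eq:gauge} with $U+h$ in place of $U$. Fix $t\ge1$. Let $\phi=2\arg f_s(t)$, $\tilde\phi=2\arg\tilde f_s(t)$, and $D_s=\log(\tilde f_s(t)/f_s(t))$, all continuous in $s$, with $D=0$ and $\tilde\phi=\phi$ at time $-\ell$. Then $\tilde\phi-\phi=2\Im D$, and
\begin{align*}
dD&=\frac\sigma2\bigl(e^{-i\tilde\phi}-e^{-i\phi}\bigr)dU+\frac\sigma2e^{-i\tilde\phi}h'\,ds,\\
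d\tilde\phi&=te^s\,ds+\sigma\Im\bigl[e^{-i\tilde\phi}(dU+h'\,ds)\bigr].
\end{align*}
By It\^o's isometry and Lemma~\ref{lem:osc},
\[
\E|D_s|^2\le C\int_{-\ell}^s\E|D_u|^2\,du+C_{\ell,h}\,t^{-2}.
\]
Gronwall's inequality gives $\E|D_0|^2\le C'_{\ell,h}t^{-2}$. Hence $D_0$, as a function of $t$, is almost surely square integrable on $[1,\infty)$. The shift $U\mapsto U+h$ preserves null sets, so Step 2 shows that it leaves $\Phi$ unchanged almost everywhere.

A function on Wiener space that is invariant under a countable dense set of Cameron--Martin shifts is almost surely constant \cite[Section 2.5]{Bogachev}. By Fubini's theorem there is therefore a measurable $\Psi_\ell$ such that
\begin{equation}\label{eq:erased}
\Phi(w\cE_0)=\Psi_\ell\bigl(\cE_{-\ell},\,we^{-\sigma(V_0-V_{-\ell})/2}\bigr)
\qquad\text{$\PP\otimes d^2w$-almost everywhere}.
\end{equation}

\emph{Step 4: a zero--one law.}
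Substitute $w=e^{-\sigma(V_1-V_0)/2}$. This variable is independent of the increments of $V$ before time $0$, and its law is equivalent to $d^2w$. By \eqref{eq:erased}, for every $\ell$ the random variable $\Phi(w\cE_0)$ is almost surely a function of $(V_1-V_{-k})_{k\ge\ell}$. The process $k\mapsto V_1-V_{-k}$ is a planar Brownian motion with constant drift, so its tail $\sigma$-field is trivial. Thus $\Phi$ is $\sM$-almost everywhere constant.
\end{proof}

\section{Checks at the classical values}\label{sec:checks}
For pair fusion, $\delta=\beta$, $\alpha=2\beta$, and $g=2\sqrt\beta$. By \eqref{eq:AN} and Proposition~\ref{prop:ward}, the normalized pair correlation
\begin{equation}\label{eq:hellinger}
\frac{\rho^{(2)}_\beta(0,t)}{C^{(2)}_\beta|t|^\beta}=\E|\xi(t)|^{\alpha/2}
\end{equation}
is the Hellinger affinity between the laws of $X$ and $X+t$. In a regular location model with Fisher information $I$, the affinity is $1-It^2/8+o(t^2)$. For $\beta>1/2$, formula \eqref{eq:Fang} gives $I=\beta^2/(5(2\beta-1))$, and $I/8$ is indeed the coefficient found in \cite[Corollary 1.2]{Fang}.

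For $\beta\ge2$ we have $b=g/2$, $\theta=1$, $p=\beta$, and $\kappa=\beta-1$. Proposition~\ref{prop:upper} then says that the integral of \eqref{eq:hellinger} over $|t|\ge T$ is $O(T^{1-\beta})$. At $\beta=2$, \eqref{eq:hellinger} equals
\[
\frac{12}{t^2}\Bigl(1-\frac{\sin^2(t/2)}{(t/2)^2}\Bigr),
\]
and at $\beta=4$ it is asymptotic to $135t^{-4}$. The tail integrals have orders $T^{-1}$ and $T^{-3}$, in agreement with $\kappa=1$ and $\kappa=3$.

\section{The second threshold and conjectural logarithmic corrections}\label{sec:threshold}
This section is heuristic and is not used in the proofs. By \eqref{eq:kappa}, $\kappa(g)$ is the minimum of
\[
\frac{(g-u)^2}2+\frac{u^2}2-1\qquad\text{over }u\ge\sqrt2 .
\]
The first term is the cost of making the true charge look like $u$. The second is the cost of a false charge $u$ at distance $T$, and the third accounts for its $T$ possible positions. Apparent charges of size $\sqrt2$ occur at no cost somewhere in any window, which explains the constraint. For $g>2\sqrt2$ the cheapest mistake splits the fused cluster into two equal halves. For $g<2\sqrt2$ each half would be lost in the background, and it is cheaper to weaken the cluster until it reaches that background.

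For the logarithms, consider two windows of length $T=e^n$ with the drift of $V$ switched off on $[-n,0]$. Let $M_1,M_2$ be the maxima of $G_t[n]$ over them. One expects the risk to be comparable to $T^{-1-g^2/2}\,\E e^{g\min\{M_1,M_2\}}$. For independent branching random walks the maxima are centered at $\sqrt2n-\frac3{2\sqrt2}\log n$, and their minimum exceeds this level by $x$ with probability of order $x^2e^{-2\sqrt2x}$ for $1\le x\le\sqrt n$. The expectation is then dominated by $x\asymp1$, by $x\asymp\sqrt n$, or by $x\asymp n$, according as $g$ is below, at, or above $2\sqrt2$. These three cases lead to Conjecture~\ref{conj:log}.

\section{Further directions}\label{sec:further}
Besides Conjecture~\ref{conj:log}, we leave three problems open.
\begin{enumerate}[label=(\roman*)]
\item \emph{A spurious point.} Add a point to $\Sine_\beta$ instead of removing one. The likelihood is then carried by the points of the configuration, and one may ask whether the exponent of Corollary~\ref{cor:one} persists.
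\item \emph{Finite ensembles.} Prove \eqref{eq:main} uniformly in the number of particles for circular beta ensembles, and in the bulk of log-gases with a general potential.
\item \emph{A positive density of defects.} Delete each point of $\Sine_\beta$ independently with a small probability. Decide whether $\beta=2$ still separates the cases in which a typical deletion can and cannot be located as this probability tends to zero.
\end{enumerate}

\appendix
\section{An oscillatory integral lemma}
The following is a variant of \cite[Proposition 6]{HolcombPaquette}.

\begin{lemma}[Oscillatory integrals]\label{lem:osc}
Let $\omega\ne0$, and let $\chi$ be a continuous real semimartingale on $[s_0,s_1]$ with
\[
d\chi=\omega e^s\,ds+\mu_s\,ds+dN_s,\qquad|\mu_s|\le A,\qquad d\langle N\rangle_s\le A\,ds,
\]
where $N$ is a martingale. Let $a$ be a deterministic complex $C^1$ function with $|a|,|a'|\le A$. Put $\Delta=|\omega|e^{s_0}$ and $I=\int_{s_0}^{s_1}ae^{i\chi}ds$. Then
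\[
\E|I|^2\le C_A\Delta^{-2},\qquad \E e^{\Re I}\le\exp\bigl(C_A(\Delta^{-1}+\Delta^{-2})\bigr).
\]
\end{lemma}
\begin{proof}
It\^o's formula gives
\[
d\Bigl(\frac{ae^{i\chi}}{i\omega e^s}\Bigr)=ae^{i\chi}\,ds
+\frac{e^{i\chi}}{i\omega e^s}\Bigl[(a'-a+ia\mu)\,ds-\frac a2\,d\langle N\rangle+ia\,dN\Bigr].
\]
We have $\int_{s_0}^\infty(|\omega|e^s)^{-1}ds=\Delta^{-1}$ and $\int_{s_0}^\infty(|\omega|e^s)^{-2}ds\le\Delta^{-2}$. Hence $I$ is the sum of a term bounded by $C_A\Delta^{-1}$ and a martingale whose real and imaginary parts have brackets at most $C_A\Delta^{-2}$. The first bound follows from It\^o's isometry, and the second from the exponential martingale.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AIM}
Y. Arano, Y. Isono, and A. Marrakchi,
\emph{Ergodic theory of affine isometric actions on Hilbert spaces},
Geom. Funct. Anal. \textbf{31} (2021), 1013--1094.

\bibitem{AN}
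T. Assiotis and J. Najnudel,
\emph{Moments of C$\beta$E field partition function, $\Sine_\beta$ correlations and stochastic zeta},
arXiv:2602.08739, 2026.

\bibitem{BKV}
M. Bj\"orklund, Z. Kosloff, and S. Vaes,
\emph{Ergodicity and type of nonsingular Bernoulli actions},
Invent. Math. \textbf{224} (2021), 573--625.

\bibitem{Boas}
R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{Bogachev}
V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BSZ}
P. Bourgade, M. Sodin, and O. Zeitouni,
\emph{The Paley--Wiener excess and a local law for the $\Sine_\beta$ process},
arXiv:2611.12602, 2026.

\bibitem{Bufetov}
A. I. Bufetov, \emph{The sine-process has excess one}, arXiv:1912.13454.

\bibitem{DKR}
A. I. Danilenko, Z. Kosloff, and E. Roy,
\emph{Generic nonsingular Poisson suspension is of type $\mathrm{III}_1$},
arXiv:2002.05094, 2020.

\bibitem{Fang}
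W. Fang, \emph{Second-order fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2608.23742, 2026.

\bibitem{Fang2}
W. Fang, \emph{Critical and subcritical fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2609.07239, 2026.

\bibitem{Fang4}
W. Fang, \emph{Fourth-order fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2609.11543, 2026.

\bibitem{Gallager}
R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{Gorbunov}
S. M. Gorbunov,
\emph{A simple proof of the Bourgade--Sodin--Zeitouni theorem on the excess of the sine-$\beta$ process for non-integer $\sqrt{2/\beta}>1$},
arXiv:2611.14655, 2026.

\bibitem{HolcombPaquette}
D. Holcomb and E. Paquette,
\emph{The maximum deviation of the $\Sine_\beta$ counting process},
arXiv:1801.08989, 2018.

\bibitem{Hopf}
E. Hopf, \emph{Ergodentheorie}, Springer, 1937.

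\bibitem{LV}
Y. Li and B. Valk\'o,
\emph{Operator level limit of the circular Jacobi $\beta$-ensemble},
Random Matrices Theory Appl. \textbf{11} (2022), 2250043. Theorem numbers refer to arXiv:2108.11039.

\bibitem{QV}
Y. Qu and B. Valk\'o,
\emph{On the pair correlation function of the $\Sine_\beta$ process},
arXiv:2509.15446, 2025.

\bibitem{VV2009}
B. Valk\'o and B. Vir\'ag,
\emph{Continuum limits of random matrices and the Brownian carousel},
Invent. Math. \textbf{177} (2009), 463--508.

\bibitem{VV2022}
B. Valk\'o and B. Vir\'ag,
\emph{The many faces of the stochastic zeta function},
Geom. Funct. Anal. \textbf{32} (2022), 1160--1231.
\end{thebibliography}
\end{document}
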